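# Convex Approximation Sets of Prescribed Cardinality with Nearly Optimal Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex approximation set represents a multiobjective optimization problem by a few solutions whose convex combinations nearly dominate every feasible image. Such sets can be computed efficiently from the weighted sum scalarization, but their cardinality is hard to control. If $k$ solutions can achieve error $\varepsilon$, the known algorithms for four or more objectives return $O(k\log k)$ solutions.

We show that the logarithmic factor can be removed at the price of an iterated logarithm in the error. For every fixed number of objectives, and for both minimization and maximization, an approximation scheme for the weighted sum scalarization yields at most $k$ solutions with error $O(\varepsilon\log^* k)$ in expected polynomial time. For three objectives, the error is $O(\varepsilon)$. For every fixed $j$, an error arbitrarily close to $j\varepsilon$ is achieved with $O(k\log^{(j)}k)$ solutions. The same guarantees hold for regret-minimizing sets and for sparse approximations of convex hulls. Under a standard complexity assumption, the factor $\log^* k$ is necessary from five objectives on.

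**Keywords:** Multiobjective Optimization; Approximation Algorithm; Convex Approximation Sets; Minimum Cardinality

## 1 Introduction

A person who has to balance conflicting goals can examine only a limited number of alternatives, whereas a multiobjective optimization problem often has exponentially many nondominated images. A useful representation of the problem must therefore be both accurate and small.

The *approximation sets* of Papadimitriou and Yannakakis (2000) contain, for every feasible solution, one solution that is almost as good in each objective. The *convex approximation sets* of Diakonikolas and Yannakakis (2008) allow a convex combination of images to take this role. Equivalently, they contain an almost optimal solution for every weighted sum of the objectives. They can be much smaller than approximation sets, and they can be computed whenever weighted sums can be approximated.

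Helfrich, Ruzika and Thielen (2025) give an adaptive algorithm for computing convex approximation sets. One of its two purposes is to return fewer solutions than earlier methods, and their experiments show that it does. Its analysis, however, does not compare the output with a smallest set of similar quality.

In this article, we study this comparison in its strictest form. Given a number $k$, how close can an efficient algorithm that returns only $k$ solutions come to the best convex approximation by $k$ solutions?

### 1.1 Related Literature

General convex approximation algorithms are due to Diakonikolas and Yannakakis (2008), Helfrich et al. (2022, 2025), and Nemesch et al. (2025, 2026). They return polynomially many solutions. Daskalakis et al. (2016) compare the number of weighted sums solved by the Chord algorithm with the minimum cardinality in the biobjective case.

The minimum cardinality problem itself is studied by Diakonikolas and Yannakakis (2008); see also Diakonikolas (2011). For two objectives, they approximate the minimum $k$ within small constant factors. With a slightly relaxed error, they obtain $O(k)$ solutions for three objectives and $O(k\log k)$ solutions for any fixed number of objectives.

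The same bounds are known for polytope approximation (Clarkson 1993; Brönnimann and Goodrich 1995) and for the regret-minimizing sets of Nanongkai et al. (2010), which are convex approximation sets of explicitly listed maximization instances (Agarwal et al. 2017). Blum et al. (2019) obtain Euclidean convex hull approximations of dimension-independent size at a polynomial loss in the error. The factor $\log k$ in all these results comes from nets for halfspaces, where it is unavoidable from dimension four on (Pach and Tardos 2013). For three or more objectives, we are not aware of an earlier algorithm that uses only $k$ solutions and has a nontrivial guarantee relative to the optimal error.

For classic approximation sets, choosing the best $k$ solutions is an asymmetric $k$-center problem (Vassilvitskii and Yannakakis 2005; Diakonikolas and Yannakakis 2009). That problem has an $O(\log^* k)$-approximation (Panigrahy and Vishwanathan 1998; Archer 2001), which is optimal for general distances (Chuzhoy et al. 2005). The reduction does not apply to convex approximation sets, where several solutions approximate an image jointly.

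### 1.2 Our Contribution

Let $e_k$ be the smallest error achievable with $k$ solutions. A $(1+\varepsilon)$-convex approximation set has error at most $\varepsilon$, and the two measures agree to first order. For a fixed number $d$ of objectives and fixed $j$ and $\eta>0$, the situation is as follows.

| Cardinality | Error | Status |
|---|---|---|
| $O(k\log k)$ | $(1+\eta)\,e_k$ | previously known |
| $O(k\log^{(j)}k)$ | $(j+\eta)\,e_k$ | Theorem 4.3 |
| at most $k$ | $O(\log^*k)\,e_k$, and $O(e_k)$ for $d\le3$ | Theorem 4.3 |
| $O(k)$ | $o(\log^*k)\,e_k$ | intractable for $d\ge5$ (Theorem 5.1) |

The table refers to explicitly listed images, for which our running time is polynomial even if $d$ is part of the input. For problems accessible only through an approximation scheme for weighted sums, an arbitrarily small term is added to $e_k$ (Theorem 4.4).

The main new tool is a thinning step. It reduces a set of $n$ solutions to about $k\log(n/k)$ solutions while essentially only *adding* $e_k$ to the error. It rests on two facts. A net for a distribution can carry almost all the weight in a convex combination for its barycenter. Moreover, one small sample is such a net for most of the distributions in a linear programming relaxation, and the few exceptions can simply be kept.

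Several ingredients come from earlier work. The relaxation is of the kind used for matrix factorization by Bittorf et al. (2012). Iterated covering and the preprocessing in Section 4 are due to Panigrahy and Vishwanathan (1998). Our lower bound adapts the layering of Chuzhoy et al. (2005) to rectangles of the kind used by Pach and Tardos (2013).

Section 2 fixes notation, Section 3 develops the thinning step, and Section 4 presents the algorithm. Section 5 proves the lower bound, with one technical proof deferred to the appendix.

## 2 Preliminaries

An instance has $d\ge2$ objectives, which are all minimized or all maximized. Objective values are nonnegative rationals of polynomial encoding length, so the image set $Y\subseteq\mathbb R^d_{\ge0}$ is finite. We identify solutions with their images. The instance is *explicit* if $Y$ is given as a list.

**Definition 2.1.** Let $\beta\ge1$. A *$\beta$-representation* of $y\in Y$ is a probability distribution $\theta$ on $Y$ whose barycenter $\sum_v\theta(v)v$ is componentwise at most $\beta y$ (minimization) or at least $y/\beta$ (maximization). A set $S\subseteq Y$ is a *$\beta$-convex approximation set* if every $y\in Y$ has a $\beta$-representation supported on $S$.

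By Carathéodory's theorem, $d+1$ points of $S$ suffice for each representation. The least admissible $\beta$ is the *convex indicator* of $S$ (Helfrich et al. 2025). In explicit instances, it can be computed by linear programming, and it is either infinite or of polynomial encoding length.

**Definition 2.2.** For $\lambda\in\mathbb R^d_{\ge0}\setminus\{0\}$, let $\mathrm{opt}(\lambda)$ be the optimal value of $\lambda^\top y$ over $Y$. Put

$$L_\lambda(y)=\ln\frac{\lambda^\top y}{\mathrm{opt}(\lambda)},\qquad \delta(\beta)=\ln\beta\qquad\text{(minimization)},$$

$$L_\lambda(y)=1-\frac{\lambda^\top y}{\mathrm{opt}(\lambda)},\qquad \delta(\beta)=1-\frac1\beta\qquad\text{(maximization)}.$$

If $\mathrm{opt}(\lambda)=0$, the *loss* $L_\lambda(y)$ is $0$ when $\lambda^\top y=0$ and $\infty$ otherwise. Write $L_\lambda(S)=\min_{y\in S}L_\lambda(y)$. The *error* of $S$ is $\mathrm{err}(S)=\sup_\lambda L_\lambda(S)$, and $e_k=\min_{|S|\le k}\mathrm{err}(S)$.

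For maximization, the error is the maximum regret ratio. In both cases, $\delta(1+\varepsilon)=\varepsilon-O(\varepsilon^2)$ and $\delta(\beta\beta')\le\delta(\beta)+\delta(\beta')$. We use the following three results.

**Proposition 2.3** (Diakonikolas 2011; Helfrich et al. 2025). *A set $S$ is a $\beta$-convex approximation set if and only if $\mathrm{err}(S)\le\delta(\beta)$.*

**Theorem 2.4** (Helfrich et al. 2025). *Let $d$ be fixed and $0<\varepsilon<1$. A polynomial-time $\alpha$-approximation algorithm for the weighted sum scalarization yields a $((1+\varepsilon)\alpha)$-convex approximation set in time polynomial in the instance size and $1/\varepsilon$.*

A *$\tau$-net* for a distribution on $\mathbb R^d$ is a set that meets every closed halfspace of probability at least $\tau$.

**Theorem 2.5** (Haussler and Welzl 1987; Blumer et al. 1989). *There is an absolute constant $c\ge2$ such that, for $0<\tau,p\le\frac12$, at least $\frac c\tau(d\ln\frac1\tau+\ln\frac1p)$ independent samples form a $\tau$-net with probability at least $1-p$.*

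For $d\le3$, a finitely supported distribution has a $\tau$-net of size $O(1/\tau)$ within its support, and such a net can be computed in polynomial time (Matoušek et al. 1990; see Brönnimann and Goodrich 1995).

Let $\mathrm{tow}(1)=2$ and $\mathrm{tow}(t+1)=2^{\mathrm{tow}(t)}$. Then $\log^*k$ is the least $t\ge1$ with $\mathrm{tow}(t)\ge k$. The $j$-fold iterate of $x\mapsto\max\{1,\log_2x\}$ is denoted by $\log^{(j)}$.

## 3 Foundations

Throughout this section, we fix a rational $\beta\ge1$ and write $\delta=\delta(\beta)$. Algorithmic statements refer to explicit instances.

### 3.1 Shares

**Definition 3.1.** For $0<\rho\le1$, a set $Z\subseteq Y$ *has share $\rho$ in* $y\in Y$ if some $\beta$-representation $\theta$ of $y$ satisfies $\theta(Z)\ge\rho$.

This condition can be tested by linear programming. The remaining weight may lie anywhere in $Y$. It can be ignored because losses are nonnegative.

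**Lemma 3.2.** *If $Z$ has share $\rho$ in $y$, then $L_\lambda(Z)\le(L_\lambda(y)+\delta)/\rho$ for every $\lambda$.*

*Proof.* Every $\beta$-representation $\theta$ of $y$ satisfies
$$\sum_v\theta(v)L_\lambda(v)\le L_\lambda(y)+\delta .$$
Indeed, if $\mathrm{opt}(\lambda)>0$, this follows from Jensen's inequality for minimization. For maximization, the left side is at most $1-\lambda^\top y/(\beta\,\mathrm{opt}(\lambda))\le L_\lambda(y)+1-1/\beta$. If $\mathrm{opt}(\lambda)=0$, then either $L_\lambda(y)=\infty$ or all points in the support of $\theta$ have loss $0$.

If $\theta(Z)\ge\rho$, the left side is at least $\rho L_\lambda(Z)$. ∎

**Lemma 3.3.** *If $Z\subseteq Y$ is a $\tau$-net for a $\beta$-representation $\theta$ of $y$, where $0<\tau<1$, then $Z$ has share $1-\tau$ in $y$.*

*Proof.* It suffices to show that the barycenter $\mu$ of $\theta$ lies in the polytope $(1-\tau)\,\mathrm{conv}\,Z+\tau\,\mathrm{conv}\,Y$. Otherwise, some linear function $g$ satisfies
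$$g(\mu)<(1-\tau)\min_Zg+\tau\min_Yg .$$
The finite set $\{v\in Y:g(v)<\min_Zg\}$ lies in a closed halfspace that misses $Z$, so it has probability less than $\tau$. Averaging $g$ over $\theta$ then gives $g(\mu)\ge(1-\tau)\min_Zg+\tau\min_Yg$, a contradiction. ∎

### 3.2 The Thinning Scheme

Let $F\subseteq Y$ be a possibly empty set of points that are available for free, and let $\kappa\in\{1,\dots,|Y|\}$ be a budget. The linear system $\mathrm{LP}(F,\kappa)$ asks for a $\beta$-representation $\theta_y$ of each $y\in Y$ and for numbers $w_v$, $v\in Y\setminus F$, such that
$$\theta_y(v)\le w_v\quad(y\in Y,\ v\in Y\setminus F),\qquad \sum_{v\in Y\setminus F}w_v\le\kappa .$$
It is feasible whenever some $\beta$-convex approximation set has at most $\kappa$ points outside $F$.

Fix a solution. If $F\ne\emptyset$, choose $o\in F$, put $w_o=1$ and $w_v=0$ on $F\setminus\{o\}$, and obtain $\theta'_y$ from $\theta_y$ by moving all its weight on $F$ to $o$. If $F=\emptyset$, let $\theta'_y=\theta_y$. Then $\theta'_y\le w$, and $W=\sum_vw_v$ lies in $[1,2\kappa]$. If $Z$ is a $\tau$-net for $\theta'_y$, then $Z\cup F$ is a $\tau$-net for $\theta_y$.

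> **Algorithm 1:** $\mathtt{Thinning}(S,\tau)$ for $S\subseteq Y$ and $0<\tau\le\frac12$.
> 1. Put $x=\min\{\kappa,\,1+|S|/(d\kappa)\}$ and $T=\lceil c_1\frac{d\kappa}{\tau}\ln\frac{2x}{\tau}\rceil$, where $c_1$ is a large absolute constant.
> 2. Let $Z_0$ consist of $T$ independent samples from the distribution $w/W$.
> 3. Let $Z_1$ be the set of all $y\in S$ in which $Z_0\cup F$ does not have share $1-\tau$.
> 4. If $|Z_1|>d\kappa$, go to Step 2. Otherwise, return $Z=Z_0\cup Z_1$.

**Lemma 3.4.** *Algorithm 1 makes at most two attempts in expectation. It returns at most $T+d\kappa$ points, and*
$$\mathrm{err}(Z\cup F)\le\frac{\mathrm{err}(S\cup F)+\delta}{1-\tau}.$$

*Proof.* Every point represents itself. Thus $Z\cup F$ has share $1-\tau$ in every point of $S\cup F$, and Lemma 3.2 gives the error bound. It remains to show that an attempt succeeds with probability at least $\frac12$. By Lemma 3.3, $y\notin Z_1$ whenever $Z_0$ is a $\tau$-net for $\theta'_y$.

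Suppose that $x=\kappa$. By Theorem 2.5, $Z_0$ is a $(\tau/W)$-net for $w/W$ with probability at least $\frac12$. Since $\theta'_y\le w$, it is then a $\tau$-net for every $\theta'_y$, so $Z_1=\emptyset$.

Suppose now that $x=1+|S|/(d\kappa)$, and fix $y\in S$. For the analysis only, mark each sample $v$ independently with probability $\theta'_y(v)/w_v$. Each sample is then marked with probability $1/W$. Given their number, the marked samples are independent with distribution $\theta'_y$.

Put $p=1/(4x)$ and $N=\lceil\frac c\tau(d\ln\frac1\tau+\ln\frac1p)\rceil$. For large $c_1$, we have $T\ge2WN$. By the Chernoff bound, fewer than $N$ samples are marked with probability at most $e^{-N/4}\le p$. Theorem 2.5 therefore gives $\Pr[y\in Z_1]\le2p$. Hence $\mathbb E|Z_1|\le2p|S|\le d\kappa/2$, and Markov's inequality completes the proof. ∎

### 3.3 Iterated Thinning

Each round takes a logarithm of $|S|/(d\kappa)$. In the early rounds this ratio is large, so $\tau$ can be made small at little cost. This keeps the product of the factors $1/(1-\tau)$ bounded.

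**Proposition 3.5.** *If $\mathrm{LP}(F,\kappa)$ is feasible, a set $Z$ with any one of the following guarantees can be computed in expected polynomial time:*

(a) $|Z|=O(d\kappa)$ *and* $\mathrm{err}(Z\cup F)\le2\delta\log^*\kappa$;

(b) $|Z|=O(d\kappa\log^{(j)}\kappa)$ *and* $\mathrm{err}(Z\cup F)\le(1+\eta)j\delta$, *for fixed $j\ge1$ and $0<\eta\le1$*;

(c) $|Z|=O(\kappa)$ *and* $\mathrm{err}(Z\cup F)\le2\delta$, *if $d\le3$.*

*Proof.* (a) Let $t=\log^*\kappa$ and $S_{t+1}=Y$. For $i=t,\dots,1$, compute $S_i=\mathtt{Thinning}(S_{i+1},2^{-i-1})$, and return $S_1$. Since $\mathrm{err}(Y)=0$ and $\prod_i(1-2^{-i-1})\ge\frac12$, Lemma 3.4 gives $\mathrm{err}(S_1\cup F)\le2t\delta$.

Put $z_{t+1}=\kappa$ and $z_i=1+|S_i|/(d\kappa)$ for $i\le t$. By Lemma 3.4, there is an absolute constant $c_2\ge1$ with
$$z_i\le c_22^i(i+\log_2z_{i+1}).$$
Define $u_1=6c_2$ and $u_{i+1}=2^{u_i}$. Then $u_i\ge3c_22^i\ge i$, and $z_{t+1}\le\mathrm{tow}(t)\le u_{t+1}^2$. If $z_{i+1}\le u_{i+1}^2$, then
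$$z_i\le c_22^i(i+2u_i)\le3c_22^iu_i\le u_i^2.$$
Thus $z_1\le u_1^2=O(1)$.

(b) Start from $Y$ and apply Algorithm 1 exactly $j$ times with $\tau=\eta/(2j)$. After $i$ rounds, the set has $O(d\kappa\log^{(i)}\kappa)$ points. The final error is at most $j\delta/(1-\tau)^j\le(1+\eta)j\delta$.

(c) Let $Z$ be a $\frac1{2W}$-net for $w/W$ of size $O(W)$. Then $Z\cup F$ is a $\frac12$-net for every $\theta_y$. Apply Lemmas 3.3 and 3.2. ∎

## 4 An Algorithm for Prescribed Cardinality

It remains to pass from $O(dk)$ points to $k$ points. For the given $\beta$, define a digraph on $Y$ with an arc $v\to y$ whenever $\{v\}$ has share $1/(d+1)$ in $y$. Let $\Gamma^t(C)$ be the set of points reachable from $C$ by at most $t$ arcs. By Lemma 3.2,
$$v\to y\quad\Longrightarrow\quad L_\lambda(v)+2\delta\le(d+1)\bigl(L_\lambda(y)+2\delta\bigr).\tag{1}$$
Following an arc multiplies the error. We therefore use only paths whose length is independent of $k$.

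> **Algorithm 2:** $\mathtt{Select}(Y,k,\beta)$.
> 1. Put $C=\emptyset$. While some $y\notin\Gamma^2(C)$ has an arc to each of its in-neighbors, add one such $y$ to $C$.
> 2. Put $F=\Gamma^4(C)$ and $\kappa=k-|C|$. If $F=Y$, return $C$.
> 3. If $\kappa<1$ or $\mathrm{LP}(F,\kappa)$ is infeasible, report failure. Otherwise, compute $Z$ by Proposition 3.5(a), or by (c) if $d\le3$. Delete the points of $F$ from $Z$.
> 4. While $|Z|>\kappa$, but at most $t_d=O(\log^*d)$ times, cover $Z$ greedily by sets $\Gamma^5(\{v\})$, and replace $Z$ by the chosen points $v$ that lie outside $F$.
> 5. Return $C\cup Z$.

Assume for now that a $\beta$-convex approximation set $V$ with $|V|\le k$ exists. By Carathéodory's theorem, every point of $Y$ has an in-neighbor in $V$. The next lemma follows Panigrahy and Vishwanathan (1998).

**Lemma 4.1.** *After Step 2, $\kappa\ge0$ and $|V\setminus F|\le\kappa$. Moreover, $Y\setminus F\subseteq\Gamma^5(D)$ for some set $D$ with $|D|\le\kappa/2$.*

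*Proof.* For each $y\in C$, choose an in-neighbor $v(y)\in V$. Then $y\to v(y)$, so all out-neighbors of $v(y)$ lie in $\Gamma^2(\{y\})$. No point added later is among them, and hence the points $v(y)$ are distinct. Consequently, $|C|\le k$, and $V'=V\setminus\Gamma^1(C)$ has at most $\kappa$ elements.

Let $V''=V\setminus\Gamma^3(C)\subseteq V'$. Every point outside $F$ has an in-neighbor in $V''$. Since Step 1 has terminated, each $v\in V''$ has an in-neighbor $u$ with $v\not\to u$. Choose $\pi(v)\in V$ with $\pi(v)\to u$. Then $\pi(v)\ne v$. Also $\pi(v)\in V'$, since otherwise $v\in\Gamma^3(C)$.

Take a maximal family of pairwise disjoint pairs $(\pi(v),v)$, and let $D$ consist of their first entries. Then $|D|\le\kappa/2$. For every $v\in V''$, one of $v$ and $\pi(v)$ belongs to a chosen pair and thus to $\Gamma^2(D)$. Therefore $V''\subseteq\Gamma^4(D)$ and $Y\setminus F\subseteq\Gamma^5(D)$. ∎

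**Proposition 4.2.** *If $e_k\le\delta(\beta)$, Algorithm 2 returns at most $k$ points with error at most $d^{O(\log^*d)}\log^*k\cdot\delta(\beta)$. For $d\le3$, the error is $O(\delta(\beta))$.*

*Proof.* If $F=Y$, then (1) gives $\mathrm{err}(C)\le2(d+1)^4\delta$. Otherwise, Lemma 4.1 shows that $\kappa\ge2$ and that $\mathrm{LP}(F,\kappa)$ is feasible.

Consider a round of Step 4. If $m\ge1$ points are still uncovered, the next greedy set covers at least $\max\{1,2m/\kappa\}$ of them by Lemma 4.1. The number of chosen sets is thus at most
$$\int_0^{|Z|}\min\Bigl\{1,\frac{\kappa}{2m}\Bigr\}\,dm=\frac\kappa2\Bigl(1+\ln\frac{2|Z|}{\kappa}\Bigr).$$
So a round replaces the ratio $x=2|Z|/\kappa$ by at most $1+\ln x$. Initially $x=O(d)$, and hence $x\le2$ after $t_d=O(\log^*d)$ rounds. The output has at most $|C|+\kappa=k$ points.

Let $Z^0$ be the set $Z$ after Step 3. Every point of $Z^0\cup F$ is reachable from the output by at most $5t_d+4$ arcs. By (1), the error of the output is at most
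$$(d+1)^{5t_d+4}\bigl(\mathrm{err}(Z^0\cup F)+2\delta\bigr).$$
Proposition 3.5 gives the claim. ∎

We can now state the main results. Their guarantees always hold; only the running time is random.

**Theorem 4.3.** *Given an explicit instance with any number $d$ of objectives and an integer $k\ge1$, a set $S$ with any one of the following guarantees can be computed in expected polynomial time:*

(i) $|S|\le k$ *and* $\mathrm{err}(S)\le d^{O(\log^*d)}\log^*k\cdot e_k$, *and* $\mathrm{err}(S)=O(e_k)$ *if $d\le3$*;

(ii) $|S|=O(dk)$ *and* $\mathrm{err}(S)\le4\log^*k\cdot e_k$;

(iii) $|S|=O(dk\log^{(j)}k)$ *and* $\mathrm{err}(S)\le(j+\eta)e_k$, *for fixed $j\ge1$ and $\eta>0$.*

*Proof.* We may assume that $k\le|Y|$. If every set of $k$ points has infinite convex indicator, any nonempty set satisfies the error bounds. Otherwise, the best indicator is $1$ or lies in $[1+2^{-q},2^q]$ for a polynomially bounded $q$.

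Fix a rational $\eta'\in(0,1]$. Try $\beta=1$ and the polynomially many values $\beta=1+(1+\eta')^i$, $i\in\mathbb Z$, needed to cover this interval. Since $\delta$ is concave and $\delta(1)=0$, one candidate satisfies $e_k\le\delta(\beta)\le(1+\eta')e_k$.

For (i), run Algorithm 2 for every candidate and return the best output of cardinality at most $k$. For (ii) and (iii), take the smallest candidate for which $\mathrm{LP}(\emptyset,k)$ is feasible and apply Proposition 3.5, with sufficiently small accuracy parameters in case (iii). ∎

**Theorem 4.4.** *Let $d$ be fixed, and suppose that the weighted sum scalarization has a polynomial-time $\alpha$-approximation algorithm. Let $0<\varepsilon<1$ and $\delta_0=\delta((1+\varepsilon)\alpha)$. Given $k$, each of the following can be computed in expected time polynomial in the instance size and $1/\varepsilon$:*

(i) *at most $k$ solutions with error $O(\log^*k)\,(e_k+\delta_0)$, and with error $O(e_k+\delta_0)$ if $d\le3$;*

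(ii) *$O(k\log^{(j)}k)$ solutions with error at most $(j+\eta)(e_k+\delta_0)+\delta_0$, for fixed $j\ge1$ and $\eta>0$.*

*Proof.* Compute a set $P$ by Theorem 2.4 and regard it as an explicit instance, with error function $\mathrm{err}^P$. For $S\subseteq P$, composing representations gives
$$\mathrm{err}^P(S)\le\mathrm{err}(S)\le\mathrm{err}^P(S)+\delta_0 .$$
Let $V$ attain $e_k$ in the original instance. Each point of $V$ has a $((1+\varepsilon)\alpha)$-representation on at most $d+1$ points of $P$. Together, these are at most $(d+1)k$ points with error at most $e_k+\delta_0$. Applying Theorem 4.3(iii) to $P$ and $(d+1)k$ proves (ii).

Keeping only a heaviest point of each representation leaves at most $k$ points of $P$. By Lemma 3.2, their error is at most $(d+1)(e_k+\delta_0)$. Applying Theorem 4.3(i) to $P$ and $k$ proves (i). ∎

**Corollary 4.5.** *Let $d$ be fixed, and suppose that the weighted sum scalarization has an FPTAS. For $0<\varepsilon<1$, let $k_\varepsilon$ be the minimum cardinality of a $(1+\varepsilon)$-convex approximation set. Then at most $k_\varepsilon$ solutions with error $O(\varepsilon\log^*k_\varepsilon)$ can be computed in expected time polynomial in the instance size and $1/\varepsilon$.*

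*Proof.* Compute $P$ with $\delta_0\le\varepsilon$ and try $k=1,2,\dots$. Stop as soon as $\mathrm{err}^P$ of the output meets the bound that the preceding proof guarantees when $e_k\le\varepsilon$. This happens for some $k\le\min\{k_\varepsilon,|P|\}$. ∎

**Remark 4.6.** Theorem 4.3 also holds for the Hausdorff distance between $\mathrm{conv}\,S$ and $\mathrm{conv}\,Y$, in any norm whose unit ball is given by a list of linear inequalities. Call $\theta$ a representation of $y$ if its barycenter is within distance $\delta$ of $y$. For $\lambda$ in the dual unit ball, put $L_\lambda(y)=\max_{v\in Y}\lambda^\top v-\lambda^\top y$. Then $\mathrm{err}$ is the Hausdorff distance, and Lemma 3.2 holds by linearity. The other proofs are unchanged, with the search running over $\delta$. In fixed dimension, polyhedral approximation extends the result to the Euclidean norm.

## 5 A Matching Lower Bound

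We now show that the iterated logarithm cannot be avoided in general.

**Theorem 5.1.** *Fix $d\ge5$ and $b\ge1$, and consider explicit minimization instances or explicit maximization instances. Suppose that a randomized polynomial-time algorithm returns, with probability at least $\frac23$, at most $bk$ points with error at most $A(k)\,e_k$.*

- *If $A$ is constant, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*
- *If $A(k)=o(\log^*k)$, then $\mathsf{NP}\subseteq\mathsf{BPTIME}(N^{O(\log\log N)})$.*

We start from a form of the set cover reduction of Lund and Yannakakis (1994).

**Lemma 5.2.** *For each integer $G\ge2$, there are $\ell=G^{O(1)}$ and $\omega=2^{-G^{O(1)}}$ with the following property. A 3SAT formula of size $N$ can be transformed in time $N^{O(\log G)}/\omega^{O(1)}$ into a set $U$, a list of hyperedges $(a_1,\dots,a_\ell)\in U^\ell$, and an integer $k_0\le|U|$ such that:*

- *if the formula is satisfiable, some $k_0$ elements hit all hyperedges;*
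- *otherwise, every set of at most $Gk_0$ elements misses at least an $\omega$-fraction of the hyperedges.*

*Proof.* The PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998) give, in time $N^{O(\log G)}$, a regular bipartite graph with maps $\pi_{uv}:\Sigma\to\Sigma$ on its edges, where $|\Sigma|=G^{O(1)}$. A labeling $a$ satisfies $uv$ if $\pi_{uv}(a_u)=a_v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a $1/(64G^2)$-fraction.

Let $U$ consist of all vertex–label pairs, and let $k_0$ be the number of vertices. For each edge $uv$ and each $T\subseteq\Sigma$, create the hyperedge
$$\{(u,a):\pi_{uv}(a)\in T\}\cup\{(v,a):a\notin T\},$$
padded by repetitions to length $\ell=2|\Sigma|$. A satisfying labeling hits all hyperedges.

Now let the formula be unsatisfiable, and select at most $Gk_0$ pairs. At least half of the edges have at most $4G$ selected labels at each end. Suppose that all hyperedges of such an edge are hit. Taking $T$ to be the labels selected at $v$ shows that some two selected labels satisfy the edge. A random choice among the selected labels then satisfies it with probability at least $1/(16G^2)$. So at most a quarter of all edges are of this kind, and $\omega=2^{-|\Sigma|}/4$ works. ∎

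**Definition 5.3.** A *system* of height $h$, side $M$, and size $n$ consists of families $\mathcal R_0,\dots,\mathcal R_h$ of axis-parallel rectangles in $[M]^2$, with at most $nM$ members in total. Its last family $E=\mathcal R_h$ consists of at least $nM/2$ distinct single points.

- A *stepwise cover* is a selection of members such that, for all $j\ge1$, every member of $\mathcal R_j$ lies in a selected member of $\mathcal R_{j-1}$.
- The system is *$\zeta$-sparse* if its members cover at most $\zeta M$ points of each line $\{x\}\times[M]$.
- It is *$(B,\gamma)$-resistant* if, for all $I,J\subseteq[M]$ with $|I|,|J|\ge3M/4$, every selection of at most $BM$ members leaves at least $\gamma|E|$ points of $E\cap(I\times J)$ uncovered.

The next lemma adds one family to a system. It is proved in Appendix A.

**Lemma 5.4.** *For $0<\sigma,\gamma\le\frac14$, there are integers $G$ and $r\ge100$ and a number $\gamma'\in(0,\gamma]$, with $G,r,1/\gamma'\le2^{2^{(\sigma\gamma)^{-O(1)}}}$, such that the following holds.*

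*Take an instance from Lemma 5.2 for this $G$, and a $\frac1{20r}$-sparse system of height $h$, side $M$, and size $n\ge(|U|r/(\sigma\gamma'))^{10}$. With probability $1-O(n^{-1/2})$, a randomized procedure, polynomial in its input and output, produces a system of height $h+1$, side $M^r$, and size $(r+\lceil16r/\gamma'\rceil)n$ with these properties:*

(a) *If the old system is $\zeta$-sparse, the new one is $r\zeta$-sparse.*

(b) *If the formula is satisfiable and the old system has a stepwise cover with at most $KM$ members, the new one has a stepwise cover with at most $r(K+2\sigma n)M^r$ members.*

(c) *If the formula is unsatisfiable and the old system is $(B,\gamma)$-resistant, the new one is $(rB/10,\gamma')$-resistant.*

*Proof of Theorem 5.1.* We first build a system of height $h$ and then turn it into an instance.

**The system.** Start with side $M_0=n_0^2$ and the single family $\{(x,y):(y-x)\bmod M_0<n_0\}$. This system has size $n_0$ and is $(1/n_0)$-sparse. Each row and each column contains $n_0$ points, so it is $(B_0,\gamma_0)$-resistant with $B_0=n_0/4$ and $\gamma_0=\frac14$. The empty selection is a stepwise cover, so we put $K_0=0$.

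Apply Lemma 5.4 for $j=0,\dots,h-1$ with
$$\sigma_j=\frac{B_j}{4b\,20^h\,n_j},\qquad B_{j+1}=\frac{r_jB_j}{10},\qquad K_{j+1}=r_j(K_j+2\sigma_jn_j).$$
Then
$$\frac{K_{j+1}}{B_{j+1}}=10\Bigl(\frac{K_j}{B_j}+\frac1{2b\,20^h}\Bigr),\qquad\text{so}\qquad K_h\le\frac{B_h}{2b}.$$

The numbers $n_j/B_j$, $1/\sigma_j$, $1/\gamma_j$, $G_j$, and $r_j$ do not depend on $n_0$ or on the formula. Each step increases them by a bounded number of exponentiations, so they are at most $\mathrm{tow}(O(h))$. We can therefore choose $n_0=N^{\mathrm{tow}(O(h))}$ so that all size and sparsity hypotheses hold and the total failure probability is below $\frac1{100}$. The construction takes time $N^{\mathrm{tow}(O(h))}$.

Let $M$ be the final side and $k=\lfloor B_hM/b\rfloor$. A satisfiable formula gives a stepwise cover with at most $k-1$ members. For an unsatisfiable formula, no $bk$ members cover $\mathcal R_h$.

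**The instance.** Add the square $[M]^2$ as the only member of $\mathcal R_{-1}$, and put $Q=4(h+1)$. For $R=[p,q]\times[p',q']\in\mathcal R_j$, define
$$g(R)=\bigl(Q^{p},\,Q^{M+1-q},\,Q^{p'},\,Q^{M+1-q'},\,h-j\bigr).$$
Each rectangle is a solution, with image
$$f=(g_1,\dots,g_4,1+\varepsilon g_5),\qquad\varepsilon=\frac1{h+1}\qquad\text{(minimization)},$$
$$f=(1,\dots,1)-\varepsilon g,\qquad\varepsilon=\frac1{2Q^M}\qquad\text{(maximization)}.$$
For $d>5$, add constant objectives and give them weight zero below.

If the formula is satisfiable, select the stepwise cover and the square. Every other rectangle lies in a selected one from the preceding family. That rectangle is at least as good in the first four objectives and worse by $\varepsilon$ in the fifth. As $f_5\ge\frac12$, we obtain $e_k\le2\varepsilon$.

If the formula is unsatisfiable, let $S$ have at most $bk$ members. Some point $P\in\mathcal R_h$ lies in no member of $S$ other than the square. Put
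$$H(R)=g_5(R)+\sum_{i=1}^4\frac{g_i(R)}{4g_i(P)} .$$
Then $H(P)=1$. Every $R\in S$ has $H(R)\ge h+1$: the square has $g_5=h+1$, and $P\notin R$ implies $g_i(R)\ge Qg_i(P)$ for some $i\le4$.

For minimization, $1+\varepsilon H$ is a weighted sum of the objectives. For maximization, so is $a-\varepsilon H$, where $a\le2$ is the sum of the coefficients of $H$. In both cases, comparison with $P$ gives $\mathrm{err}(S)\ge\varepsilon h/2$.

The error of the algorithm's output therefore decides satisfiability if $h\ge8A(k)$. For constant $A$, the reduction is polynomial. Otherwise, take $h=\lfloor c'\log^*N\rfloor$ with a small constant $c'>0$. Then $\mathrm{tow}(O(h))\le\log\log N$ and $\log^*k\le\log^*N+1$ for large $N$. Thus $A(k)=o(\log^*k)$ implies $h\ge8A(k)$ for large $N$. ∎

For minimization, the reduction has $1/\varepsilon=h+1$. The lower bound therefore also applies to running times polynomial in $1/\varepsilon$, as in Corollary 4.5.

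## 6 Conclusion

An approximation scheme for weighted sums suffices to compute a convex approximation set that is no larger than a smallest $(1+\varepsilon)$-convex approximation set. The price is a factor $O(\log^*k)$ in the error. For three objectives, a constant factor suffices. From five objectives on, the iterated logarithm is necessary under a standard complexity assumption, even when the cardinality may grow by a constant factor.

The case of four objectives remains open: we prove the $O(\log^*k)$ bound there, but do not exclude a constant. The dependence on $d$ in Theorem 4.3(i) is large and has not been optimized. Finally, our results are theoretical. The thinning scheme can be applied to the output of any existing convex approximation algorithm, and it would be worthwhile to test it in that role.

## Appendix A Proof of Lemma 5.4

Put $G=\lceil32/(\sigma\gamma)\rceil$, take $\ell$ and $\omega$ from Lemma 5.2, and define
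$$r=\Bigl\lceil\frac{100(\ell+1)}{\omega}\Bigr\rceil,\quad \xi=\frac1{20r},\quad \chi=\frac{\min\{\xi,\gamma/4\}}{\ell+1},\quad \gamma'=\frac{\omega\chi^r}{40},\quad p=\frac{\sigma}{k_0}.$$
The hypothesis on $n$ gives $r/(p\gamma')\le n^{1/10}$. Below, "with high probability" means with probability $1-O(n^{-1/2})$.

### A.1 Construction

Give each point of $E$ each label $a\in U$ independently with probability $p$. Let $E_a$ be the set of points with label $a$. By the Chernoff bound, $p|E|/2\le|E_a|\le2p|E|$ for all $a$ with high probability.

Identify the new square with $[M]^r\times[M]^r$. Order the first factor lexicographically starting from $x_1$, and the second starting from $y_r$. A *context* with position $t\in[r]$ is a tuple
$$c=(t;\,x_1,\dots,x_{t-1};\,y_{t+1},\dots,y_r).$$
There are $rM^{r-1}$ contexts. The *copy* of an old rectangle $R$ in $c$ consists of all $(x,y)$ that agree with $c$ and satisfy $(x_t,y_t)\in R$. By the choice of the orders, it is a rectangle. For $j\le h$, the new $j$th family consists of all copies of members of $\mathcal R_j$.

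The last family comes from the following experiment. Choose a hyperedge $e=(a_1,\dots,a_\ell)$ uniformly. Independently for each step $t\in[r]$, choose a *type* $i\in\{0,\dots,\ell\}$ uniformly. Then draw $(x_t,y_t)$ uniformly from $[M]^2$ if $i=0$, and from $E_{a_i}$ otherwise. The outcome is *complete* if all types $1,\dots,\ell$ occur.

Draw $\Lambda=\lceil16r/\gamma'\rceil nM^r$ independent outcomes, each conditioned on being complete. The distinct points obtained form the last family $E'$.

### A.2 Size and Properties (a) and (b)

Given $e$ and the types, any fixed point has probability at most $(4/(pnM))^r\le16/((pn)^2M^r)$. A sample therefore repeats an earlier one with probability $O(r/(\gamma'p^2n))$. By Markov's inequality, at most $\gamma'\Lambda/2$ samples are repeats with high probability. Since there are at most $rnM^r$ copies, the new system has the stated size.

Every new point lies in a copy of a point of $E$. A union bound over the $r$ positions gives (a).

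For (b), let $U_0$ be a hitting set of size $k_0$. With high probability, at most $2\sigma nM$ points of $E$ carry a label from $U_0$. Select all copies of these points and of the old stepwise cover. Every complete outcome has a step drawn from some $E_a$ with $a\in U_0$, so it lies in a selected copy. This proves (b).

### A.3 Property (c)

**Step 1: Few labels are bad.** Consider a selection of at most $BM$ old rectangles. Call a label $a$ *bad* for it if, for some $I,J\subseteq[M]$ with $|I|,|J|\ge3M/4$, fewer than $\gamma p|E|/2$ points of $E_a\cap(I\times J)$ are uncovered.

By resistance and the Chernoff bound, a label is bad with probability at most
$$4^Me^{-\gamma p|E|/8}\le e^{-\gamma p|E|/16}/|U| .$$
Different labels are independent. Hence at least $Gk_0$ labels are bad with probability at most $e^{-\gamma\sigma G|E|/16}\le e^{-2|E|}$.

Badness depends on the selection only through the set of uncovered points, for which there are at most $2^{|E|}$ possibilities. With high probability, every such selection therefore has fewer than $Gk_0$ bad labels. Fix a labeling with this property.

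Now fix a set $S$ of at most $rBM^r/10$ copies, and sets $I,J\subseteq[M]^r$ of density at least $\frac34$. Steps 2–4 show that, in the unconditioned experiment,
$$\Pr[\text{the outcome is complete, lies in }I\times J,\text{ and is not covered by }S]\ge4\gamma'.\tag{2}$$

Let $S_c$ be the set of old rectangles whose copies in context $c$ belong to $S$. Call $c$ *cheap* if $|S_c|\le BM$. At least $\frac9{10}$ of all contexts are cheap. Step $t$ of an outcome is *free* if $(x_t,y_t)$ is not covered by $S_c$, where $c$ is the context of the outcome with position $t$. An outcome is uncovered exactly if all its steps are free.

**Step 2: Measuring progress.** Fix $e=(a_1,\dots,a_\ell)$. A *window* at time $t\in\{0,\dots,r\}$ is a tuple $z=(x_1,\dots,x_t;y_{t+1},\dots,y_r)$. Perform the first $t$ steps of the experiment and take $y_{t+1},\dots,y_r$ from $z$. Let $q_t(z,m)$ be $M^t$ times the probability that

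- $x_1,\dots,x_t$ agree with $z$, and $y\in J$,
- the first $t$ steps are free, and
- the types $1,\dots,m$ all occur among them.

Let $\varphi_t(z)$ be the largest $m\in\{0,\dots,\ell\}$ with $q_t(z,m)\ge\chi^t$, or $-1$ if there is none. Thus $\varphi_0$ is $0$ on $J$ and $-1$ elsewhere.

A context $c$ with position $t$ extends to a window $c^-(v)$ at time $t-1$ by setting $y_t=v$. It extends to a window $c^+(u)$ at time $t$ by setting $x_t=u$. Considering types $0$ and $m+1$ in step $t$ gives
$$q_t(c^+(u),m)\ge\frac1{(\ell+1)M}\sum_{v}q_{t-1}(c^-(v),m),\tag{3}$$
$$q_t(c^+(u),m+1)\ge\frac{M}{(\ell+1)|E_{a_{m+1}}|}\sum_{v:\,(u,v)\in E_{a_{m+1}}}q_{t-1}(c^-(v),m).\tag{4}$$
Both sums run only over those $v$ for which $(u,v)$ is not covered by $S_c$.

Let $m_e(c)$ be the largest $m\ge-1$ such that $\varphi_{t-1}(c^-(v))\ge m$ for at least $2\xi M$ values of $v$. Then
$$\mathbb E_v\,\varphi_{t-1}(c^-(v))\le m_e(c)+2\xi(\ell+1).\tag{5}$$
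Sparsity excludes at most $\xi M$ values of $v$ from (3). Since $\chi\le\xi/(\ell+1)$, it follows that
$$\varphi_t(c^+(u))\ge m_e(c)\quad\text{for all }u.\tag{6}$$

Call $(c,e)$ *active* if $c$ is cheap, $e$ contains no label that is bad for $S_c$, and $0\le m_e(c)<\ell$. We claim that
$$\mathbb E_u\,\varphi_t(c^+(u))-\mathbb E_v\,\varphi_{t-1}(c^-(v))\ge\tfrac14\cdot\mathbf 1[(c,e)\text{ active}]-2\xi(\ell+1).\tag{7}$$
For inactive pairs, this follows from (5) and (6). For an active pair, put $m=m_e(c)$ and $J'=\{v:\varphi_{t-1}(c^-(v))\ge m\}$. If $|J'|<3M/4$, then (5) improves by $\frac14$, and (7) follows.

Otherwise, more than $M/4$ values of $u$ have at least $\gamma p|E|/(2M)$ uncovered points of $E_{a_{m+1}}$ in $\{u\}\times J'$. If not, the remaining values of $u$ together with $J'$ would show that $a_{m+1}$ is bad. For each such $u$, (4) gives
$$q_t(c^+(u),m+1)\ge\frac{\gamma}{4(\ell+1)}\chi^{t-1}\ge\chi^t .$$
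So (6) improves by $1$ for these values of $u$, which again proves (7).

Averaged over all contexts with position $t$, the left side of (7) is $\mathbb E\varphi_t-\mathbb E\varphi_{t-1}$. These differences sum to at most $\ell+1$. For a uniformly random context, we conclude that
$$\Pr_c[(c,e)\text{ active}]\le\frac{4(\ell+1)}r+8\xi(\ell+1)\le\frac\omega{20}.\tag{8}$$

**Step 3: Many contexts reach full progress.** Call a window *dead* if $\varphi_t=-1$ on it for some $e$, and a context *dead* if $m_e(c)=-1$ for some $e$. At time $0$, at most $\frac14$ of the windows are dead.

For a dead context, more than a $(1-2\xi)$-fraction of the windows $c^-(v)$ are dead. By (6), $c^+(u)$ can be dead only if $c$ is. By induction, the fraction of dead contexts at each position is at most $\frac14(1-2\xi)^{-r}\le\frac3{10}$.

By (8) and Markov's inequality, at most $\frac1{10}$ of all contexts are active for more than an $\omega/2$-fraction of the hyperedges. Discard these contexts, the dead ones, and those that are not cheap. At least half of all contexts remain.

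For each remaining context $c$, Step 1 and Lemma 5.2 show that at least an $\omega$-fraction of the hyperedges contain no bad label. Hence $m_e(c)=\ell$ for at least an $\omega/2$-fraction of the hyperedges.

**Step 4: Proof of (2).** Choose a position $t$ at which at least half of the contexts remain. By (6), at least half of the windows $z$ at time $t$ satisfy $\mathbb E_e\,q_t(z,\ell)\ge\omega\chi^t/2$.

Count only outcomes in which all steps after $t$ have type $0$. For uniformly random $x$ and $y_{t+1},\dots,y_r$, consider three events: the window at time $t$ is one of those just described, $x\in I$, and all later steps are free. By sparsity, they hold together with probability at least $\frac12-\frac14-r\xi=\frac15$. The probability in (2) is therefore at least
$$(\ell+1)^{-(r-t)}\cdot\frac{\omega\chi^t}2\cdot\frac15\ge\frac{\omega\chi^r}{10}=4\gamma' .$$

**Step 5: Sampling.** Conditioning on completeness can only increase the probability in (2). For fixed $(S,I,J)$, the Chernoff bound shows that fewer than $2\gamma'\Lambda$ samples are uncovered points of $I\times J$ with probability at most $e^{-\gamma'\Lambda/2}\le e^{-8rnM^r}$. There are at most $2^{rnM^r}4^{M^r}$ triples $(S,I,J)$. With high probability, each of them has at least $2\gamma'\Lambda$ such samples.

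Removing repeats loses at most $\gamma'\Lambda/2$ of these samples. A selection may also contain points of $E'$, each of which covers only itself. Resistance of the old system implies $B\le n$, so there are at most $rBM^r/10\le\gamma'\Lambda/2$ such points. At least $\gamma'\Lambda\ge\gamma'|E'|$ uncovered points remain in $I\times J$, which proves (c). ∎
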